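# Small Test Sets for a Bounded Integer Program with Fixed Right Hand Side and Objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gröbner bases, truncated or not, provide test sets for integer programs. Their size cannot be bounded in terms of the numbers of variables and constraints, even for knapsack problems in two variables. We show that this growth can be avoided once the right hand side and the objective are both fixed. Every integer program over a polytope given by $m$ inequalities in $n$ variables has a test set of at most $(Cm/n)^n$ vectors, where $C$ is an absolute constant. For large $n$ and $m>2n$ this is best possible up to a constant factor in the exponent. It follows that for a positively graded toric ideal in $N$ variables, $2^{O(N)}$ elements of the reduced Gröbner basis suffice to reduce all monomials of any one multidegree. For fixed $n$ and $m$, with ties broken lexicographically, a smallest test set can be computed in polynomial time.

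**Keywords:** integer programming, test sets, Gröbner bases, primal methods, geometry of numbers.

## 1 Introduction

Our subject is a single integer program

$$\text{(IP)}\qquad \max\{c^Tx:\ Ax\le b,\ x\in\mathbb Z^n\},$$

with $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$ and $c\in\mathbb Z^n$. Bounds on the variables are counted among the $m$ rows. We assume throughout that $P:=\{x\in\mathbb R^n:Ax\le b\}$ is bounded and that $X:=P\cap\mathbb Z^n$ is not empty. In particular, $m>n$.

A primal method improves a feasible point by adding vectors from a test set until none applies. The classical test sets belong to families of programs. Graver's [13] works for all $b$ and $c$. Scarf's neighbors [22] and the Gröbner bases of Conti & Traverso [7] and Thomas [25] work for all $b$. Urbaniak, Weismantel & Ziegler [27] studied test sets for one fixed right hand side and gave variants of the Buchberger algorithm that compute them. They found the number of vectors to be the main obstacle, and asked for an understanding of the vectors that a test set really has to contain.

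We determine how many vectors are needed in the worst case, up to a constant factor in the exponent. The main result, Theorem 3.7, says that (IP) has a test set with at most

$$(Cm/n)^n \tag{1}$$

elements, for an absolute constant $C$. The entries of $A$, $b$ and $c$ do not appear. The number (1) is at most $C^n\binom mn$, so it is within a singly exponential factor of the trivial bound on the number of vertices of $P$. For $m=O(n)$ it is $2^{O(n)}$, however many feasible points there are. Theorem 4.3 gives the lower bound $(m/n)^{n/25}$ for large $n$ and all $m>2n$.

This is a primal counterpart of the theorem of Doignon [11], Bell [6] and Scarf [21], by which $2^n-1$ of the constraints suffice to certify the optimal value. Both $b$ and $c$ have to be fixed: if either one varies, no bound in terms of $n$ and $m$ exists, already for $n=2$ (see Section 2). Our constructions use the optimal solution. They are existence results and do not give a faster way to solve (IP).

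Inequalities and absolute values of vectors are meant componentwise, and logarithms have base 2. Constants in $O(\cdot)$ are absolute unless we say that $n$ is fixed. As in [27], ties in the objective are broken by a term order. This gives a translation invariant linear order $\prec$ on $\mathbb Z^n$ that refines $c$. We call $y$ *better* than $x$ if $y\succ x$, and write $x^*$ for the best point of $X$.

**Definition 1.1** A vector $v\in\mathbb Z^n$ *serves* a point $x\in X$ if $v\succ0$ and $x+v\in X$. A *test set* for (IP) is a set of integer vectors $v\succ 0$ such that every point of $X\setminus\{x^*\}$ is served by one of them.

For the programs of [27] this agrees with their Definition 1.1 once the vectors that serve no point are deleted.

Section 2 reviews earlier bounds and states the tools we use. In Section 3 we prove (1), and also construct test sets that allow short augmentation sequences. Section 4 contains the lower bounds. The consequences for Gröbner bases and for computation in fixed dimension are drawn in Section 5.

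## 2 Earlier bounds and some tools

The known bounds for test sets depend on the coefficients. Cook, Gerards, Schrijver & Tardos [8] bound the length of the vectors by subdeterminants. Sturmfels, Weismantel & Ziegler [24] bound the size of the Gröbner basis of a lattice by its determinant.

The algorithms of [27] were interpreted by Thomas & Weismantel [26] in terms of *truncated* Gröbner bases. Such a basis is also a test set for all smaller right hand sides and upper bounds; see Malkin [17] for the distinction between it and a basis for one fiber. This additional property can be arbitrarily expensive.

**Example 2.1** For a positive integer $M$ consider

$$\max\{x_1+(M+1)x_2:\ x_1+Mx_2\le M,\ 0\le x_1\le M,\ 0\le x_2\le1,\ x\in\mathbb Z^2\}.$$

The two vectors $e_1$ and $e_2-Me_1$ form a test set. If the upper bound on $x_1$ is lowered to $k$, then only $e_2-ke_1$ serves the point $(k,0)$. The truncated Gröbner basis therefore has at least $M+1$ elements.

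Varying $c$ is no better. A set that contains a test set for every $c$ contains a vector parallel to each edge of $\operatorname{conv}X$, and the integer hull of a triangle can have arbitrarily many edges (Rubin [20]).

For a single program, a bound can be extracted from the method of Hayes & Larman [16] and Cook, Hartmann, Kannan & McDiarmid [9]. Sort the points of $X$ into cells according to the binary length of each slack. If a cell contains two points, then their difference, suitably directed, serves the whole cell. So one vector per cell suffices. The number of cells is polynomial in the input size for fixed $n$, but it grows with the coefficients. We know of no earlier bound that depends on $n$ and $m$ alone.

We shall use three known results. We write $K^\circ$ for the polar of a convex body $K$.

**Theorem 2.2** (Santaló, see [23]; Milman & Pajor [18]) *Every convex body $K\subseteq\mathbb R^n$ has an interior point $\xi$ such that $(K-\xi)^\circ$ has its centroid at $0$. If a convex body $Q\subseteq\mathbb R^n$ has its centroid at $0$, then $\operatorname{vol}(Q\cap-Q)\ge2^{-n}\operatorname{vol}Q$.*

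**Theorem 2.3** (Haussler & Welzl [15]) *Consider a family of subsets of a finite probability space, of VC-dimension at most $d\ge1$, in which every member has probability at least $\varepsilon$, where $0<\varepsilon\le1/2$. Then some set of $O(\frac d\varepsilon\log\frac d\varepsilon)$ points meets all members.*

A *circuit* of a linear subspace $V\subseteq\mathbb R^N$ is a nonzero vector of $V$ with inclusion-minimal support. Every circuit spans the solution set in $V$ of $\dim V-1$ equations $w_i=0$. A vector $g$ *conforms* to $w$ if $g_i\ne0$ implies $g_iw_i>0$.

**Theorem 2.4** (Rockafellar [19]) *Every $w\in V$ is a sum of at most $\dim V$ circuits that conform to $w$.*

## 3 Two constructions of small test sets

The proof of (1) has three parts. First we show that $2^{O(n)}$ vectors serve all points of a residue class whose objective gaps have the same order of magnitude. The number of orders of magnitude is unbounded. So in the second part we replace each point by another lattice point, whose slacks are not much larger and whose gap lies in one of few ranges. This replacement needs a lattice point that lies deep inside $P$ within a suitable affine subspace. The third part shows that $2^{O(n)}$ such points are enough.

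We begin by removing ties. Let $U\ge1$ be an integer such that any two points of $X$ differ by at most $U$ in each coordinate. No nontrivial nonnegative integer combination of vectors $w\succ0$ vanishes. By Farkas' lemma, the system $w^T\gamma\ge1$ ($w\in X-X$, $w\succ0$) is therefore solvable. By Cramer's rule it has an integer solution with $\|\gamma\|_\infty\le n!\,U^n$. We replace $c$ by $\gamma$. Then $c$ induces the order $\prec$ on $X$, so $v$ serves $x\in X$ whenever $c^Tv>0$ and $x+v\in X$. Vectors that serve no point are tacitly discarded.

Define the *slack vector* of $x\in\mathbb R^n$ as

$$s(x):=b+\tfrac12\mathbf 1-Ax .$$

An integer point is feasible if and only if $s(x)\ge0$, and then all components of $s(x)$ are positive.

The residue classes modulo $3\mathbb Z^n$ are treated separately. Fix a class $R$ that meets $X$, and let $o$ be the best point of $X\cap R$. The *gap* of $x\in\mathbb R^n$ is

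$$d(x):=c^To-c^Tx .$$

For a convex body $K$ and a point $p\in\operatorname{int}K$, let $\|\cdot\|_p$ be the norm with unit ball $(K-p)\cap(p-K)$. The next lemma is a form of the comparison between caps and Macbeath regions of Ewald, Larman & Rogers [12]. See [4] for singly exponential versions, and [28] for a related covering argument in integer programming.

**Lemma 3.1** *For every $p\in\operatorname{int}K$ there is an affine function $f_p$, nonnegative on $K$ and with $f_p(p)=1$, such that $\{x\in K:f_p(x)\le2\}$ contains at most $200^n$ points at pairwise $\|\cdot\|_p$-distances greater than $1/12$.*

**Proof.** Assume $p=0$, put $D:=K\cap-K$, and let $h$ be the gauge function of $K$. By Theorem 2.2 there is a point $\xi\in\operatorname{int}K^\circ$ such that

$$Q:=(K^\circ-\xi)^\circ=\{y:\ h(y)-\xi^Ty\le1\}$$

has its centroid at $0$. The function $f_p(x):=1-\xi^Tx$ is nonnegative on $K$.

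If $x\in K$ and $f_p(x)\le2$, then $h(x)-\xi^Tx\le2$, so $x\in2Q$. In particular $D\subseteq2Q$, because $f_p(x)=2-f_p(-x)$. If $y$ and $-y$ lie in $Q$, then $h(y)+h(-y)\le2$, so $y\in2D$. Theorem 2.2 now gives $\operatorname{vol}D\ge4^{-n}\operatorname{vol}Q$.

The translates of $D/24$ centered at the points in question are disjoint and lie in $\frac{25}{12}Q$. Their number is at most $(\frac{25}{12}\cdot24\cdot4)^n=200^n$. □

A *cluster of level $k$* is a multiset of $2^k$ points of $R$ whose mean lies in $R$. Two clusters *match* if they have the same level and their means are congruent modulo $6\mathbb Z^n$. Their union is then a cluster of the next level. A family without matching pairs has at most $2^n$ clusters of each level.

This repeated pairing goes back to Harborth [14]. Residue classes and averaging are also used by Dadush, Eisenbrand & Rothvoss [10]. The passage from a fractional to an integral cover in the next proof follows the pattern of Alon & Kleitman [2].

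**Lemma 3.2** *Let $\emptyset\ne Y\subseteq R\cap\operatorname{int}K$. There is a set $Z\subseteq R\cap\operatorname{conv}Y$ of size $O(n^22^n)$ such that every $y\in Y$ satisfies $f_p(y)\le2$ for some $p\in Z$.*

**Proof.** Put $Z_0:=R\cap\operatorname{conv}Y$. Take any multiset of $N$ points of $Y$, regard them as clusters of level 0, and merge matching clusters as long as possible. If $k$ is the highest level reached, then $N<2^{n+k+1}$. Let $p\in Z_0$ be the mean of a cluster of level $k$. The function $f_p$ is nonnegative and has average 1 on this cluster. Hence $f_p\le2$ on at least half of it, that is, on at least $2^{-n-2}N$ of the $N$ points.

So for every rational probability distribution on $Y$, some $p\in Z_0$ satisfies $f_p(y)\le2$ with probability at least $2^{-n-2}$. By the minimax theorem there is a distribution on $Z_0$ under which each of the sets

$$Z_y:=\{p\in Z_0:f_p(y)\le2\},\qquad y\in Y,$$

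has probability at least $2^{-n-2}$. If we represent $p$ by the coefficient vector of $f_p$ in $\mathbb R^{n+1}$, then the sets $Z_y$ are cut out by halfspaces. Their VC-dimension is therefore at most $n+2$, and Theorem 2.3 provides $Z$. □

For $z\in X\cap R$ and $\tau>0$ put

$$Y(z,\tau):=\{y\in R:\ s(y)\ge-\tfrac18s(z),\ \ \tau\le d(y)\le\tfrac32\tau\}.$$

These points may be slightly infeasible.

**Proposition 3.3** *Let $\tau\ge\frac78d(z)$. There is a list of $2^{O(n)}$ pairs $(t,y')$ of integer points, each with $c^Tt>c^Ty'$ and $s(t)\ge\frac14s(z)$, such that for every $y\in Y(z,\tau)$ some pair satisfies*

$$|s(y)-s(y')|\le\tfrac14s(t). \tag{2}$$

*For this pair, $t-y'$ serves every $x\in X$ with*

$$s(y)\le s(x)+\tfrac3{16}s(z). \tag{3}$$

**Proof.** We may assume that $Y:=Y(z,\tau)$ is not empty. It lies in the interior of the convex body $K:=\{x:s(x)\ge-\frac14s(z)\}$, for which

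$$\|w\|_p=\max_i\frac{|(Aw)_i|}{s_i(p)+\frac14s_i(z)} .$$

Take $Z$ from Lemma 3.2. For each $p\in Z$ choose a maximal subset of $\{y\in Y:f_p(y)\le2\}$ with pairwise $\|\cdot\|_p$-distances greater than $1/12$. Pair each of its elements $y'$ with

$$t:=\tfrac13(p+z+o).$$

This is an integer point, since $p,z,o\in R$. By Lemma 3.1 there are $2^{O(n)}$ pairs. They satisfy

$$d(t)\le\tfrac13\left(\tfrac32+\tfrac87\right)\tau<\tau\le d(y'),\qquad s(t)\ge\tfrac13\left(s(p)+\tfrac14s(z)\right)+\tfrac14s(z).$$

Both summands in the last expression are positive. Every $y\in Y$ has $\|y-y'\|_p\le1/12$ for some $p$ and a corresponding $y'$. This gives (2).

Finally, (2) and (3) imply

$$s(x+t-y')\ \ge\ s(y)-\tfrac3{16}s(z)+s(t)-s(y')\ \ge\ \tfrac34s(t)-\tfrac3{16}s(z)\ \ge\ 0.\qquad\square$$

It remains to find, for as many points $x$ as possible, a point $y$ with (3) in one of few sets $Y(z,\tau)$. We shall obtain $y$ by shortening the circuit components of $x-z$. The following lemma lets us do so without moving far from the lattice.

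**Lemma 3.4** *Let $V$ be a normed space of dimension at most $n$, and let $\Gamma\subseteq V$ be a lattice whose elements of norm at most $2^n$ span $V$. For every $g\in V$ and $\lambda_0>0$ there is a set $T$ of $O(n^2)$ positive numbers with the following property. For each $\lambda\ge\lambda_0$ there are $\theta\in T$ and $\lambda'\in[\theta,5\theta]$ such that $\lambda'\le\lambda$ and $(\lambda-\lambda')g$ has distance at most $1/(8n)$ from $\Gamma$.*

**Proof.** Put $\varepsilon:=1/(16n)$. Let $W(\theta)$ be the image in the torus $V/\Gamma$ of the set

$$\{\alpha g+w:\ |\alpha|\le\theta,\ \|w\|\le\varepsilon\},$$

and let $\varphi(\theta)\le1$ be its normalized measure. The function $\varphi$ is nondecreasing.

A parallelepiped spanned by $\dim V$ independent lattice vectors of norm at most $2^n$ maps onto the torus. Divide each of its edges into $M:=16n^22^n$ equal parts. Each resulting piece lies in a ball of radius $\varepsilon$, so $\varphi\ge M^{-n}$. Hence $\lfloor\log\varphi\rfloor$ takes only $O(n^2)$ values. Let $T$ consist of those terms of the sequence $\lambda_0,2\lambda_0,4\lambda_0,\dots$ at which a value is taken for the first time.

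Given $\lambda$, let $\theta'$ be the term with $\theta'\le\lambda<2\theta'$. There is a $\theta\in T$ with $\theta\le\theta'$ and $\varphi(\theta')<2\varphi(\theta)$. If $\lambda\le5\theta$, take $\lambda':=\lambda$.

Otherwise put $\beta:=(\lambda-3\theta)/2$, so that $0<\beta<\theta'-\theta$. The two translates $W(\theta)\pm\beta g$ lie in $W(\theta')$, and for reasons of measure they intersect. Thus $(2\beta+\alpha)g$ is within distance $2\varepsilon$ of $\Gamma$ for some $\alpha$ with $|\alpha|\le2\theta$. Take $\lambda':=3\theta-\alpha$. □

**Proposition 3.5** *Let $S\subseteq X\cap R$ with $2\le|S|\le2^n$, and suppose that the mean $z$ of $S$ lies in $R$. Then $2^{O(n)}(m/n)^n$ vectors suffice to serve all points $x\in X\cap R\cap\operatorname{aff}S$ with $d(x)>d(z)$.*

**Proof.** In this proof we use $(d(x),s_1(x),\dots,s_m(x))$ as the coordinates $(x_0,x_1,\dots,x_m)$ of a point $x$. Directions are given the corresponding differences as coordinates. This is an affine embedding, since $A$ has rank $n$. The points of $X\cap R$ have nonnegative coordinates. The point $z$ is one of them, and all its coordinates are positive because $S\ne\{o\}$.

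Let $V$ be the linear span of $S-S$, with the norm

$$\|w\|:=\max_{0\le i\le m}|w_i|/z_i ,$$

and let $\Gamma:=V\cap(R-z)$. Every point of $S$ lies between $0$ and $2^nz$. Hence the vectors of $S-S\subseteq\Gamma$ have norm at most $2^n$, and Lemma 3.4 applies.

Let $G$ be the set of circuits $g$ of $V$ with $g_0=1$. Then

$$|G|\le\binom m{\dim V-1}\le(em/n)^n .$$

For $g\in G$ let $T(g)$ be the set given by Lemma 3.4 for $\lambda_0=z_0$, and put

$$\rho(g):=\min\{z_i/|g_i|:\ g_i<0\}.$$

A negative coordinate exists because $P$ is bounded.

Now let $x$ be as in the statement. Since $x_0>z_0$, Theorem 2.4 yields

$$x-z=h+\sum_{j=1}^q\lambda_jg^j,\qquad q\le n,\quad g^j\in G,\quad\lambda_j>0,\quad h_0=0,$$

where all summands conform to $x-z$. In particular $z+\lambda_jg^j\ge0$, so $\lambda_j\le\rho(g^j)$.

If $z_0<\lambda_j<\rho(g^j)/(16n)$, choose $\lambda_j'\le\lambda_j$ by Lemma 3.4. In all other cases put $\lambda'_j:=\lambda_j$. Define

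$$\bar y:=z+h+\sum_{j=1}^q\lambda'_jg^j .$$

Each coordinate of $\bar y$ lies between those of $z$ and $x$, so $\bar y\ge0$. If $\lambda'_j<\lambda_j$ and $g^j_i<0$, then $\lambda_j|g^j_i|\le z_i/(16n)$. Hence $\bar y\le x+\frac1{16}z$.

The vector $x-\bar y=\sum_j(\lambda_j-\lambda'_j)g^j$ is within distance $1/8$ of $\Gamma$. So there is a point $y\in x+\Gamma\subseteq R$ with $|y-\bar y|\le\frac18z$. It satisfies

$$-\tfrac18z\ \le\ y\ \le\ x+\tfrac3{16}z ,$$

which includes (3).

We still have to locate the gap $y_0$. Put $\mu:=\max\{z_0,\lambda'_1,\dots,\lambda'_q\}$. From $\bar y_0=z_0+\sum_j\lambda'_j$ we get

$$\tfrac78z_0\le\tfrac78\mu\le y_0\le(n+2)\mu .$$

The number $\mu$ equals $z_0$, or it lies in one of the intervals

$$[\rho(g)/(16n),\ \rho(g)]\quad\text{or}\quad[\theta,5\theta],\qquad g\in G,\ \theta\in T(g).$$

These intervals do not depend on $x$. So the possible values of $y_0$ are covered by $O(n^2(|G|+1))$ intervals whose endpoints have ratio $O(n^2)$. They are therefore covered by $2^{O(n)}(m/n)^n$ intervals $[\tau,\frac32\tau]$ with $\tau\ge\frac78z_0$.

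We apply Proposition 3.3 to $Y(z,\tau)$ for each of these numbers $\tau$. The point $y$ lies in one of these sets, so one of the resulting vectors serves $x$. □

The sets $S$ are produced by the following procedure. It keeps a list $\mathcal S$ of all clusters formed so far, and a list $\mathcal A$ of those that have not been merged.

**Algorithm 3.6**

(1) Set $E:=\emptyset$, $\mathcal S:=\emptyset$, $\mathcal A:=\emptyset$.

(2) Run through the points $x\in X\cap R$ from the best to the worst. Skip $x$ if $x\in\operatorname{aff}S$ for some $S\in\mathcal S$. Otherwise:

&emsp;(2.1) Add $x$ to $E$, set $S:=\{x\}$, and add $S$ to $\mathcal S$.

&emsp;(2.2) While $S$ matches some $S'\in\mathcal A$, delete $S'$ from $\mathcal A$, set $S:=S\cup S'$, and add this new cluster to $\mathcal S$.

&emsp;(2.3) Add $S$ to $\mathcal A$.

After each pass, $\mathcal A$ is a partition of $E$ into clusters, no two of which match.

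In Step (2.2) the cluster $S'$ was formed before $x$ was considered. Since $x$ was not skipped, $x\notin\operatorname{aff}S'$, while $x\in S$. Hence $\dim\operatorname{aff}(S\cup S')>\dim\operatorname{aff}S'$. By induction, a cluster of level $k$ in $\mathcal S$ has dimension at least $k$. So no level exceeds $n$, and

$$|E|\le2^n(1+2+\dots+2^n)<2^{2n+1},\qquad|\mathcal S|<2|E|<2^{2n+2}.$$

Each $x\in E\setminus\{x^*\}$ is served by its own vector $x^*-x$. A skipped point $x$ lies in the affine hull of a cluster $S\in\mathcal S$ all of whose points are better than $x$. Then $2\le|S|\le2^n$, and the mean $z$ of $S$ satisfies $d(z)<d(x)$. So $x$ is served by one of the vectors that Proposition 3.5 provides for $S$.

Summing over all $S\in\mathcal S$ and over the at most $3^n$ classes $R$, we obtain $2^{O(n)}(m/n)^n$ vectors. This establishes our main result.

**Theorem 3.7** *There is an absolute constant $C$ such that every feasible integer program* (IP) *with $n$ variables, $m$ inequalities and bounded relaxation $P$ has a test set of at most $(Cm/n)^n$ vectors.*

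A test set of bounded size cannot guarantee few augmentation steps, as a long interval in $\mathbb Z$ shows. Our second construction admits a mild dependence on $U$ and obtains short sequences in return.

The best point $o$ of each class is sent directly to $x^*$. Every other $x\in X\cap R$ has $1\le d(x)\le n\cdot n!\,U^{n+1}$. It therefore lies in one of $O(n\log(2nU))$ sets $Y(o,\tau)$. Apply Proposition 3.3 to each of them, with $y=x$. The vector $t-y'$ serves $x$. By (2) it leads to a point within distance $1/4$ of $t$ in the norm

$$\|w\|:=\max_i|(Aw)_i|/s_i(t).$$

All integer points within distance 1 of $t$ are feasible.

For each $t$ put $t^0:=t$, and define recursively

$$Y_j:=\{y\in\mathbb Z^n:\|y-t^j\|\le2^{-j-2}\},\qquad t^{j+1}:=\text{the best point of }Y_j .$$

By induction, $Y_j$ lies within distance $\frac12-2^{-j-2}$ of $t$, so $Y_j\subseteq X$. Choose a maximal subset $N_j\subseteq Y_j$ with pairwise distances greater than $2^{-j-3}$. Comparing volumes gives $|N_j|\le5^n$.

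Every $y\in Y_j$ is within distance $2^{-j-3}$ of some $y''\in N_j$. The vector $t^{j+1}-y''$ is zero or improving, and it takes $y$ into $Y_{j+1}$.

If $Y_j$ contains a point $t^j+w$ with $w\ne0$, then $t$ and $t+2^{j+2}w$ are feasible, so $2^{j+2}\le U$. For $\ell:=\lfloor\log U\rfloor$ we conclude that $Y_\ell=\{t^\ell\}$. From there the vector $x^*-t^\ell$ reaches the optimum. Each pair $(t,y')$ has contributed at most $2+5^n\ell$ vectors, and we arrive at the following statement.

**Theorem 3.8** *Suppose that the feasible points of* (IP) *differ by at most $U\ge1$ in each coordinate. Then, for any $m$, there is a test set of $2^{O(n)}\log^2(2U)$ vectors with which $x^*$ can be reached from every feasible point in at most $2+\log U$ suitably chosen augmentation steps.*

## 4 Programs that need many vectors

Exponential dependence on $n$ is unavoidable even for a single knapsack constraint.

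**Proposition 4.1** *For every $n$ there is a 0/1 knapsack problem in $n$ variables all of whose test sets have at least $\frac{3\cdot2^n}{4(nM+1)}-1$ elements, where $M=\lceil2\cdot3^{n/2}\rceil$.*

**Proof.** Choose $a\in\{1,\dots,M\}^n$ uniformly at random. Call $x\in\{0,1\}^n$ *bad* if there are nonzero vectors $v,w$ with disjoint supports such that $x+v,\ x+w\in\{0,1\}^n$ and $a^Tv=a^Tw=0$. For a given $x$ there are fewer than $3^n$ candidate pairs $(v,w)$. Each satisfies the two equations with probability at most $M^{-2}$. So $x$ is bad with probability at most $1/4$.

Hence there are $a$ and $\beta$ such that at least $\frac34\cdot2^n/(nM+1)$ points with $a^Tx=\beta$ are not bad. Consider

$$\max\{a^Tx:\ a^Tx\le\beta,\ x\in\{0,1\}^n\}.$$

A vector $v$ that serves one of these points has $a^Tv=0$. If it served two of them, $x$ and $x'$, then they would agree on the support of $v$. The pair $(v,x'-x)$ would show that $x$ is bad. So all of these points, except possibly $x^*$, need different vectors. □

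The number $m$ does not appear in Proposition 3.3 or in Theorem 3.8. Nevertheless it cannot be removed from Theorem 3.7. The nested construction below is in the spirit of deformed products [3] and of the linear programs with long central paths in [1].

**Proposition 4.2** *For all $k\ge1$ and $q\ge2$ there is a program* (IP) *with $4k+1$ variables and $4kq+2k+2$ inequalities all of whose test sets have at least $q^k$ elements.*

**Proof.** Put $R_{k+1}:=1$, and for $j=k,\dots,1$ put

$$\delta_j:=\frac1{2R_{j+1}},\qquad K_j:=32qR_{j+1}^2,\qquad R_j:=2R_{j+1}K_j^{2q}.$$

The variables are $\xi_1$ and $\xi_{j+1},\eta_{j+1},y_j,z_j$ for $1\le j\le k$. The symbol $\eta_1$ stands for a positive integer $\Delta$, to be chosen later. For each $j\le k$ and $p\in\{1,\dots,q\}$, abbreviate $\alpha:=K_j^{-p}\xi_j$ and $\beta:=K_j^{p}\eta_j$, and impose

$$\begin{aligned}\xi_{j+1}&\le\alpha+\delta_j\beta, &\qquad 2p\,y_j-z_j&\le\alpha+\beta,\\ \eta_{j+1}&\le\beta+\delta_j\alpha, &\qquad z_j-(2p+1)y_j&\le\alpha+\beta.\end{aligned}\tag{4}$$

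Add the constraints $0\le\xi_1\le R_1\Delta$ and $\xi_{j+1},\eta_{j+1}\ge0$, and clear denominators. The variables $\xi_j,\eta_j$ are bounded. So are $y_j,z_j$, because $2y\le z\le3y$ and $4y\le z\le5y$ together force $y=z=0$. We maximize

$$-M\xi_1+\sum_{j=1}^k(\xi_{j+1}+\eta_{j+1}-y_j),$$

where the integer $M$ exceeds the variation of the sum over the feasible set.

*The points.* For each word $\pi=(p_1,\dots,p_k)\in\{1,\dots,q\}^k$ we construct a feasible point $x^\pi$ at which the four inequalities (4) for $(j,p_j)$ are tight, for every $j$. We start from $\xi_{k+1}=\eta_{k+1}=1$ and work backwards, treating $\eta_1$ as a variable for the moment.

Write $R,\delta,K,p$ for $R_{j+1},\delta_j,K_j,p_j$. Suppose that $\xi_{j+1},\eta_{j+1}$ are positive with ratio in $[1/R,R]$. The solution of

$$\alpha+\delta\beta=\xi_{j+1},\qquad\beta+\delta\alpha=\eta_{j+1}$$

satisfies $\frac12\xi_{j+1}\le\alpha\le\xi_{j+1}$ and $\frac12\eta_{j+1}\le\beta\le\eta_{j+1}$. Hence $\alpha/\beta\in[\frac1{2R},2R]$. With $F:=\alpha+\beta$ set

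$$\xi_j:=K^p\alpha,\qquad\eta_j:=K^{-p}\beta,\qquad y_j:=-2F,\qquad z_j:=-(4p+1)F .$$

Then (4) is tight for $(j,p)$, and $\xi_j/\eta_j\in[1/R_j,R_j]$.

For $p'\ne p$, every left hand side in (4) is at most $4qF$. Every right hand side is at least

$$\delta K\min\{\alpha,\beta\}\ \ge\ \frac{\delta KF}{4R}\ =\ 4qF .$$

So all inequalities (4) hold. They are homogeneous, so we may scale the point to have $\eta_1=\Delta$. We choose $\Delta$ so that all $q^k$ points become integral. None of them is optimal, since they have $\xi_1>0$ and the origin is feasible.

*The vectors.* Let $v$ serve $x^\pi$. Denote the components of $v$ by the same letters, now with $\eta_1=0$. By tightness, $v$ satisfies (4) for each pair $(j,p_j)$. The choice of $M$ gives $\xi_1\le0$.

Suppose that $\xi_1=0$. By induction all $\xi_j,\eta_j\le0$. Adding the two inequalities on the right of (4) gives $y_j\ge0$. Since $v$ does not decrease the objective, all $\xi_j,\eta_j,y_j$ vanish. Then (4) gives $z_j=0$, so $v=0$, a contradiction.

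Hence $\xi_1<0$. By induction all right hand sides of (4) for the pairs $(j,p_j)$ are negative. It follows that

$$2p_jy_j<z_j<(2p_j+1)y_j\qquad(1\le j\le k).$$

Thus $y_j>0$ and $p_j=\lfloor z_j/(2y_j)\rfloor$. So $v$ determines $\pi$, and the $q^k$ words need different vectors. □

We now combine the two constructions for large $n$, repeating inequalities where necessary. For $2n<m\le8n$, Proposition 4.1 gives at least $1.1^n\ge(m/n)^{n/25}$ vectors, because $2/\sqrt3>1.15$.

For $m>8n$, take $k=\lfloor(n-1)/4\rfloor\ge n/5$ and $q=\lfloor m/n\rfloor-1\ge\sqrt{m/n}$ in Proposition 4.2, and add at most three variables fixed to zero. This uses at most $nq+n/2+8\le m$ inequalities and gives at least $(m/n)^{n/10}$ vectors.

**Theorem 4.3** *For all sufficiently large $n$ and all $m>2n$ there is a program* (IP) *with $n$ variables and $m$ inequalities all of whose test sets have at least $(m/n)^{n/25}$ elements. In this range, the worst case size of a smallest test set is therefore $(m/n)^{\Theta(n)}$.*

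## 5 Consequences for Gröbner bases and for fixed dimension

Let $H$ be an integer matrix with $N$ columns whose kernel has dimension $r\ge1$ and meets $\mathbb N^N$ only in $0$. The toric ideal $I_H$ is graded by the multidegree $\deg x^a:=Ha$. The size of its reduced Gröbner basis is not bounded by any function of $N$. Each multidegree, however, needs only a bounded part of it.

**Corollary 5.1** *Let $\mathcal G$ be the reduced Gröbner basis of $I_H$ for any term order. For every multidegree $\beta$ there is a subset of $\mathcal G$ with at most $(CN/r)^r=2^{O(N)}$ elements that reduces every monomial of degree $\beta$ to its normal form.*

**Proof.** By means of a basis of the lattice $\ker H\cap\mathbb Z^N$, the exponent vectors of degree $\beta$ become the integer points of a polytope in $\mathbb R^r$ with $N$ inequalities. As at the beginning of Section 3, the reverse of the term order is induced on this finite set by a linear objective.

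Take a test set from Theorem 3.7 in which every vector serves some point, and view its vectors as elements $v=v^+-v^-$ of $\ker H$. For each of them $x^{v^-}$ is the leading term of $x^{v^-}-x^{v^+}\in I_H$. Choose an element of $\mathcal G$ whose leading term divides $x^{v^-}$.

If $x^a$ has degree $\beta$ and is not in normal form, then some $v$ serves $a$, so $v^-\le a$. Hence one of the chosen elements reduces $x^a$, and the result again has degree $\beta$. □

In particular, a test set of size (1) can be selected from the Gröbner basis that belongs to (IP). Since (1) does not involve the coefficients, the search for a smallest test set is also a problem in fixed dimension whenever $n$ and $m$ are fixed.

We use the following results of Barvinok & Woods [5]. In fixed dimension, a short rational generating function for a coordinate projection of the set of integer points of a rational polytope can be computed in polynomial time. The same holds for a Boolean combination of a fixed number of such finite sets, and the cardinality of the resulting set can be computed in polynomial time.

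**Corollary 5.2** *Let ties be broken lexicographically. For fixed $n$ and $m$, a test set of minimum cardinality for* (IP) *can be computed in polynomial time.*

**Proof.** Compute a bound $U$ by linear programming. With $L:=2U+1$, replace $c$ by $L^nc+(L^{n-1},\dots,L,1)$. For integer vectors $v\in[-U,U]^n$ we then have $v\succ0$ if and only if $c^Tv\ge1$. The optimum $x^*$ can be found in polynomial time, since $n$ is fixed.

Fix $k$, and consider the tuples $(v^1,\dots,v^k)$ of integer vectors in $[-U,U]^n$ with $c^Tv^j\ge1$. Such a tuple fails to be a test set exactly if there are rows $i_1,\dots,i_k$ and a point $x\in\mathbb Z^n$ with

$$Ax\le b,\qquad c^Tx\le c^Tx^*-1,\qquad\big(A(x+v^j)\big)_{i_j}\ge b_{i_j}+1\quad(1\le j\le k).$$

The failing tuples thus form a union of $m^k$ projections of sets of integer points of polytopes in $\mathbb R^{n(k+1)}$. By [5] we can count the remaining tuples in any given box, and find one by bisection if one exists. We try $k=0,1,2,\dots$ in turn. By Theorem 3.7 we succeed at some $k\le(Cm/n)^n$, which is a constant. □

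## Conclusions

The growth of test sets with the coefficients comes from treating many right hand sides, or many objectives, at the same time. A single bounded program needs at most $(Cm/n)^n$ improving vectors. They can be chosen from its Gröbner basis, and in the range of Theorem 4.3 the order of the exponent cannot be improved.

Two questions remain open here. The first is the exact exponent of $m$ for fixed $n$, which by Proposition 4.2 and Theorem 3.7 lies between $\lfloor(n-1)/4\rfloor$ and $n$. The second is whether a test set of size $(m/n)^{O(n)}$ can be computed in time $(m/n)^{O(n)}$ times a polynomial in the input size. The recent singly exponential algorithm for integer programming [28] makes this plausible, but our proof does not give it.
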